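# Overshoot and the Exact Small-Gain Condition for Sampled-Data Stabilization of Composite Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small-gain criterion of Tsinias asserts sampled-data stabilizability of two interconnected systems with a common unconstrained input, while allowing each Lyapunov function to overshoot before it decreases. We show that the criterion is false as stated. Planar polynomial systems whose nonzero trajectories all diverge satisfy its hypotheses with any loop gain in $(0,1)$ and any overshoot factor above one. When the gain $\gamma_1$ is unbounded, we determine exactly which comparison functions guarantee stabilizability of every system satisfying the remaining hypotheses. For norm Lyapunov functions and linear gains we obtain two further sharp bounds: on the overshoot when one subsystem is uncontrolled, and on the sampling time when velocities are linearly bounded and the gains are symmetric.

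## 1. Introduction

The nonlinear small-gain theorem [8] and its Lyapunov version [7] have been extended to networks [4] and to subsystems that are not input-to-state stable [1],[6]. For systems without controls, [6] also proves necessity, in the sense that violation of the gain condition permits an unstable interconnection. For feedback design, Karafyllis and Jiang [9] use vectors of $C^1$ control Lyapunov functions. Finite-step theorems [5],[11] allow temporary growth, but impose gain estimates on all subsystems at the end of the same step.

In [13],[14] Tsinias studied *Weak Global Asymptotic Stabilization by Sampled-Data Feedback* (SDF-WGAS) with continuous Lyapunov functions that need only decrease at the end of a sampling interval. The Lie algebraic part of [14] was developed further in [2],[15]. We are concerned with its small-gain part, which treats composite systems

$$\dot x=f(x,y,u),\qquad \dot y=g(x,y,u),\qquad \xi=(x,y)\in\mathbb R^n\times\mathbb R^m,\quad u\in\mathbb R^\ell. \tag{1.1}$$

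Here $F=(f,g)$ is locally Lipschitz and $F(0,0)=0$. For a single Lyapunov function, any overshoot bound of class $K$ is harmless [13]. Proposition 3 and Remark 4(ii) of [14] assert the same for a pair of functions under a small-gain condition. We disprove both statements and find how much of them can be retained. We know of no earlier correction. Numbers quoted from [14] refer to its arXiv version.

Section 2 shows that failure of stabilizability produces an invariant set of a particular shape. Section 3 contains the main result (Proposition 2), a necessary and sufficient condition on the eight comparison functions of the problem when $\gamma_1$ is unbounded. Explicit counterexamples follow it. Section 4 gives the two quantitative bounds (Propositions 3 and 4).

*Notation and Definitions:* The classes $K$ and $K_\infty$ have their usual meaning. An *arc* is a solution of (1.1) on a compact time interval, generated by a measurable essentially bounded control. We write $B_R$ for the open ball of radius $R\in(0,\infty]$ about zero.

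**Definition 1** ([13],[14]). System (1.1) is *SDF-WGAS* if, for every $\sigma>0$, one can assign to each $\xi\ne0$ a time $T(\xi)\in(0,\sigma]$ and a control on $[0,T(\xi)]$ with the following property. When these controls are applied successively at the sampled states, the sampling times tend to infinity and zero is stable and globally attractive. Zero control is used once a sample equals zero.

The *data* are functions $a_1\le a_2$ and $b_1\le b_2$ of class $K_\infty$, and $\gamma_1,\Gamma_2,\beta_1,\beta_2\in K$ with $\beta_i\ge\mathrm{id}$. We consider continuous $V,W$ satisfying

$$a_1(|x|)\le V(x)\le a_2(|x|),\qquad b_1(|y|)\le W(y)\le b_2(|y|), \tag{1.2}$$

and regard them also as functions of $\xi$. Put

$$\Omega_1=\{|y|<\gamma_1(|x|)\},\qquad \Omega_2=\{|y|>\Gamma_2(|x|)\}.$$

**Definition 2.** For an arc $\xi:[0,\tau]\to\mathbb R^{n+m}$ starting at $\xi_0$, consider the conditions

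$$V(\xi(\tau))<V(\xi_0),\qquad V(\xi(t))\le\beta_1(V(\xi_0))\quad\forall t, \tag{1.3a}$$

$$W(\xi(\tau))<W(\xi_0),\qquad W(\xi(t))\le\beta_2(W(\xi_0))\quad\forall t. \tag{1.3b}$$

A *1-arc* lies in $\Omega_1$ and satisfies (1.3a). A *2-arc* lies in $\Omega_2$ and satisfies (1.3b). A *joint arc* satisfies both (1.3a) and (1.3b). All three are called *descent arcs*.

Define

$$\begin{aligned}\gamma^-&=b_1\circ\gamma_1\circ a_2^{-1},&\gamma^+&=b_2\circ\gamma_1\circ a_1^{-1},\\ \Gamma^-&=b_1\circ\Gamma_2\circ a_2^{-1},&\Gamma^+&=b_2\circ\Gamma_2\circ a_1^{-1}.\end{aligned}$$

From (1.2) we obtain

$$\begin{aligned}W<\gamma^-(V)&\ \Rightarrow\ \xi\in\Omega_1\ \Rightarrow\ W<\gamma^+(V),\\ W>\Gamma^+(V)&\ \Rightarrow\ \xi\in\Omega_2\ \Rightarrow\ W>\Gamma^-(V).\end{aligned} \tag{1.4}$$

In this language the hypotheses of [14] are as follows.

**H1.** From every point of $\Omega_1$ there are 1-arcs of arbitrarily short duration.

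**H2.** From every point of $\Omega_2$ there are 2-arcs of arbitrarily short duration.

**H3a.** $\Gamma^+(s)<\gamma^-(s)$ for all $s>0$.

**H3b.** From every point of $\Omega_1\cap\Omega_2$ there are joint arcs of arbitrarily short duration.

Proposition 3(i) of [14] states that these hypotheses imply SDF-WGAS when $\gamma_1\in K_\infty$. Part (ii) treats bounded $\gamma_1$ under additional assumptions.

## 2. Two General Results

For $\xi_0\in B_R$, let $S_R(\xi_0)$ be the closure of the set of points reachable from $\xi_0$ by arcs in $B_R$. By continuous dependence on the initial state,

$$\text{an arc in }B_R\text{ that starts in }S_R(\xi_0)\text{ remains in }S_R(\xi_0). \tag{2.1}$$

Consider the following properties.

**P1.** $0\in S_\infty(\xi_0)$ for every $\xi_0$.

**P2.** For every $R>0$, we have $0\in S_R(\xi_0)$ for all $\xi_0$ near zero.

Our first statement is a version of the known principle that asymptotic controllability yields sampled feedback [3],[10]. We include a proof because no uniformity or control bound is assumed.

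**Proposition 1.** System (1.1) is SDF-WGAS if and only if P1 and P2 hold. In that case one may take $T\equiv\sigma$ for any $\sigma>0$.

**Proof:** Necessity is immediate. For sufficiency let $R_0=\infty$, $R_k=1/k$ for $k\ge1$, and

$$D_k=\{\xi\in B_{R_k}:0\in S_{R_k}(\xi)\}.$$

These are nested neighborhoods of zero, with $D_0=\mathbb R^{n+m}$ and intersection $\{0\}$.

From $\xi\in D_k\setminus D_{k+1}$ we can come arbitrarily close to zero within $B_{R_k}$, and then apply $u=0$ for a time at most $\sigma$. Hence some arc in $B_{R_k}$ of duration $N\sigma$, with $N$ a positive integer, joins $\xi$ to $D_{k+1}$. Choose one with least $N$ and assign to $\xi$ its control on $[0,\sigma]$.

The next sample lies in $D_k$. Either it lies in $D_{k+1}$, or its least $N$ is smaller. Thus a trajectory sampled in $D_k$ remains in $B_{R_k}$ and is eventually sampled in $D_{k+1}$. This proves stability and attractivity. ∎

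For the next result assume

$$\Gamma_2(s)<\gamma_1(s)\qquad\forall s>0. \tag{2.2}$$

This follows from H3a and says that $\Omega_1\cup\Omega_2=\mathbb R^{n+m}\setminus\{0\}$. Let **P1′** denote P1 restricted to states with $W(\xi_0)<\gamma^-(\infty):=\lim_{s\to\infty}\gamma^-(s)$. It coincides with P1 when $\gamma_1\in K_\infty$.

**Lemma 1.** Assume (2.2), and assume H1, H2 and H3b without any restriction on durations. If P1′ or P2 fails, there are a closed set $S\not\ni0$, numbers $v,w>0$ and points $\xi_1,\xi_2\in S$ such that:

(a) $\xi_1$ minimizes $V$ on $S\setminus\Omega_2$, and $V(\xi_1)=v$;

(b) $\xi_2\notin\Omega_1$, $W(\xi_2)=w$ and $V(\xi_2)\le v$;

(c) no point of $S$ satisfies both $V<v$ and $W<w$;

(d) $S$ contains every descent arc starting at $\xi_1$, or at a point of $S$ with $V\le v$ and $W\le2w$.

**Proof:** If P1′ fails at $\xi_0$, take $R=\infty$. If P2 fails, fix $R$ such that $0\notin S_R(\xi_0)$ for some $\xi_0$ arbitrarily near zero. In both cases put $S=S_R(\xi_0)$.

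In the second case, call a quantity *small* if it has a bound, depending only on the data and $|\xi_0|$, that tends to zero with $\xi_0$. By (1.2)–(1.4), a descent arc from a small point is small. All arcs used below start at small points. We may therefore choose $\xi_0$ so that they lie in $B_R$ and $W(\xi_0)<\gamma^-(\infty)$. Then (2.1) applies in both cases.

Given $\xi\in S$ (small, in the second case), minimize $V+W$ on the compact set

$$\{\eta\in S:V(\eta)\le V(\xi),\ W(\eta)\le W(\xi)\}.$$

Denote a minimizer by $\xi^\flat$. By H3b, $\xi^\flat\notin\Omega_1\cap\Omega_2$.

We first find a point of $S\setminus\Omega_2$. If $\xi_0^\flat$ is not such a point, then

$$\{\xi\in S\setminus\Omega_1:W(\xi)\le W(\xi_0)\}$$

is nonempty. It is compact, because $\gamma^-(V)\le W(\xi_0)<\gamma^-(\infty)$ on it. Follow a 2-arc from a minimizer of $W$ on this set, and call its end point $\eta$. Minimality gives $\eta^\flat\in\Omega_1$, so $\eta^\flat\notin\Omega_2$. In the second case the point found is small.

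Since $W\le\Gamma^+(V)$ outside $\Omega_2$, the minimum $v$ in (a) exists and is positive. The set

$$\{\xi\in S:|y|\le\gamma_1(|x|),\ V\le v\}$$

is compact and contains $\xi_1$. By H1, a minimizer of $V$ on it lies outside $\Omega_1$. Consequently

$$w:=\min\{W(\xi):\xi\in S\setminus\Omega_1,\ V(\xi)\le v\}$$

exists, and $0<w\le\gamma^+(v)$. This gives (b). In the second case $v$, $w$ and $\xi_1$ are small, so (d) holds in both cases. Finally, if $\xi$ violated (c), then $\xi^\flat$ would contradict the definition of $v$ or of $w$. ∎

## 3. An Exact Small-Gain Criterion for Composite Systems

Call a pair $(v,w)$ of positive numbers *critical* if both of the following hold:

$$w<\Gamma^+(v),\quad\text{or}\quad \beta_1(v)>v\ \text{ and }\ w<\gamma^+(v); \tag{3.1a}$$

$$w>\gamma^-(v),\quad\text{or}\quad \beta_2(w)>w\ \text{ and }\ w>\Gamma^-(v). \tag{3.1b}$$

We replace H3a by the following hypothesis.

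**SG.** Inequality (2.2) holds and there is no critical pair.

This has the form of the "no joint increase" condition of [4]. The difference is that the relevant gain jumps at every level where any overshoot is permitted.

**Proposition 2.** Fix the data.

(i) Assume SG. Every system satisfying H1, H2 and H3b, even without any restriction on durations, has properties P1′ and P2. If $\gamma_1\in K_\infty$, it is SDF-WGAS with any constant sampling period. If $\gamma_1$ is bounded, this conclusion holds exactly when every state can be steered into $\{W<\gamma^-(\infty)\}$.

(ii) Assume that SG fails. Then there is a $C^\infty$ single-input system, affine in the control and with $n=m=2$, that satisfies H1, H2 and H3b with these data for suitable $V,W$, and is not SDF-WGAS.

**Remark 1.** Let $\gamma_1\in K_\infty$ and assume (2.2). Reading off (3.1) gives the following special cases, where $\beta_i>\mathrm{id}$ is meant on all of $(0,\infty)$.

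| Overshoot bounds | H1, H2 and H3b guarantee SDF-WGAS |
|---|---|
| $\beta_1=\beta_2=\mathrm{id}$ | if and only if $\Gamma^+\le\gamma^-$ |
| $\beta_1>\mathrm{id}$, $\beta_2=\mathrm{id}$ | if and only if $a_1=a_2$ and $b_1=b_2$ |
| $\beta_1>\mathrm{id}$, $\beta_2>\mathrm{id}$ | for no choice of gains |

Thus, without overshoot, equality may be admitted in H3a and no further relaxation is possible. With radial Lyapunov functions, one subsystem may overshoot by an arbitrary amount. When both may overshoot at all levels, no gain margin compensates.

**Proof of Proposition 2(i):** By Proposition 1 it suffices to prove P1′ and P2. Suppose one fails, and apply Lemma 1. By (c), (d) and H3b,

$$S\cap\Omega_1\cap\Omega_2\cap\{V\le v,\ W\le w\}=\emptyset. \tag{3.2}$$

Fix a 1-arc from $\xi_1$ and a 2-arc from $\xi_2$. Both lie in $S$. The first ends in $\Omega_1$ with $V<v$, hence with $W\ge w$. The second ends in $\Omega_2$ with $W<w$, hence with $V\ge v$. By (1.4),

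$$\Gamma^-(v)<w<\gamma^+(v). \tag{3.3}$$

We also claim that

$$\beta_1(v)=v\ \Rightarrow\ w\le\Gamma^+(v),\qquad \beta_2(w)=w\ \Rightarrow\ w\ge\gamma^-(v). \tag{3.4}$$

Suppose $\beta_1(v)=v$ and $w>\Gamma^+(v)$. Then $W(\xi_1)<w$, so the 1-arc passes through a point with $W=w$ and $V\le v$. By (1.4) this point lies in $\Omega_2$, contrary to (3.2). Suppose next that $\beta_2(w)=w$ and $w<\gamma^-(v)$. The 2-arc passes through a point with $V=v$ and $W\le w$. This point lies in $\Omega_1$, again contrary to (3.2). Hence (3.4) holds.

We obtain a contradiction in each of four cases, where $\varepsilon>0$ is sufficiently small.

**Case 1:** $\beta_1(v)>v$ and $\beta_2(w)>w$. By (3.3), $(v,w)$ is critical.

**Case 2:** $\beta_1(v)>v$ and $\beta_2(w)=w$. By (3.3) and (3.4), $(v,w+\varepsilon)$ is critical.

**Case 3:** $\beta_1(v)=v$ and $\beta_2(w)>w$. By (3.3), (3.4) and continuity of $\beta_2$, $(v,w-\varepsilon)$ is critical.

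**Case 4:** $\beta_1(v)=v$ and $\beta_2(w)=w$. If $w<\Gamma^+(v)$, then $(v,w+\varepsilon)$ is critical. By (3.4), it remains to exclude $w=\Gamma^+(v)$.

Put $\mu=(\gamma_1+\Gamma_2)/2$ and $M=\{\xi\in S:|y|=\mu(|x|)\}$. This closed set lies in $\Omega_1\cap\Omega_2$. By (3.2), compactness and $\beta_2(w)=w$, there is $w'\in(w,2w]$ such that

$$M\cap\{V\le v,\ W\le\beta_2(w')\}=\emptyset. \tag{3.5}$$

Consider the compact set

$$E=\{\xi\in S:|y|\le\mu(|x|),\ V\le v,\ W\le w'\}\subset\Omega_1,$$

which contains $\xi_1$. By (d) and (3.5), a joint arc starting in $E$ cannot meet $M$, so it ends in $E$.

If the minimum of $V$ on $E$ were below $v$, a minimizer would lie in $\Omega_2$ by (a), and a joint arc would lower that minimum. Hence $V=v$ on $E$. Another application of H3b gives $E\cap\Omega_2=\emptyset$. On $E$ we therefore have

$$|y|<\mu(|x|),\qquad W\le\Gamma^+(v)=w<w'.$$

Thus $E$ is both open and closed in $S\cap\{V\le v\}$. The 1-arc from $\xi_1$ lies in the latter set, so it remains in $E$. But it ends with $V<v$, a contradiction. ∎

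For the constructions, call a nonzero state *plain* if some arc from it makes each initially positive function among $V,W$ strictly decreasing. Since $\Omega_1$ and $\Omega_2$ are open, short initial pieces of this arc meet the requirements of H1, H2 and H3b at that state. In particular, for a system

$$\dot\xi=-h(\xi)\xi+uG(\xi), \tag{3.6}$$

every nonzero state with $h>0$ is plain, provided $V$ and $W$ increase strictly along rays.

**Proof of Proposition 2(ii):** We use (3.6) with a smooth $h\ge0$ vanishing exactly on a compact set $Z\not\ni0$ that is invariant under all controls. Such a system is not SDF-WGAS.

If (2.2) fails, let $Z$ be a nonzero point outside $\Omega_1\cup\Omega_2$, and take $G=0$, $V=a_1(|x|)$, $W=b_1(|y|)$.

Otherwise let $(v,w)$ be critical. By (2.2) it satisfies (3.3). Choose $\varepsilon>0$ small. Put $\varepsilon_1=\varepsilon$ if $\beta_1(v)>v$, and $\varepsilon_1=0$ otherwise. Define $\varepsilon_2$ likewise from $\beta_2(w)>w$. By (3.1) we can arrange that

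$$w+\varepsilon<\gamma^+(v-\varepsilon),\qquad w-\varepsilon>\Gamma^-(v+\varepsilon), \tag{3.7a}$$

$$v+\varepsilon_1\le\beta_1(v),\qquad w+\varepsilon_2\le\beta_2(w), \tag{3.7b}$$

$$\varepsilon_1=0\Rightarrow w+\varepsilon<\Gamma^+(v),\qquad \varepsilon_2=0\Rightarrow w>\gamma^-(v+\varepsilon). \tag{3.7c}$$

Choose $v_0\in(0,v-\varepsilon)$ and $w_0\in(0,w-\varepsilon)$ with

$$\gamma^+(v_0)<w,\qquad w_0<\Gamma^-(v). \tag{3.8}$$

We define a closed path $(r,s,\bar v,\bar w)$ in six pieces. The first two coordinates will be $|x|,|y|$, and the last two will be $V,W$.

| Piece | Motion of $(\bar v,\bar w)$ | Relation to $(r,s)$ |
|---|---|---|
| 1 | from $(v,w_0)$ to $(v+\varepsilon_1,w+\varepsilon)$ | $\bar v=a_1(r)$, $\bar w=b_2(s)$ |
| 2 | on to $(v_0,w)$ | as in piece 1 |
| 3 | constant | $(r,s)$ joins pieces 2 and 4 |
| 4 | on to $(v+\varepsilon,w+\varepsilon_2)$ | $\bar v=a_2(r)$, $\bar w=b_1(s)$ |
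| 5 | on to $(v,w_0)$ | as in piece 4 |
| 6 | constant | $(r,s)$ joins pieces 5 and 1 |

On each piece $(r,s)$ traverses a line segment, possibly reduced to a point. Throughout the path,

$$a_1(r)\le\bar v\le a_2(r),\qquad b_1(s)\le\bar w\le b_2(s).$$

Parametrize the pieces over consecutive intervals of length $\pi/3$, using a smooth strictly increasing parameter that is flat at both ends. Then $r(\theta),s(\theta)$ are smooth, positive and $2\pi$-periodic, while $\bar v(\theta),\bar w(\theta)$ are continuous.

Identify $\mathbb R^2$ with $\mathbb C$ and let

$$Z=\{(r(\theta)e^{i\theta},s(\theta)e^{i\theta}):\theta\in\mathbb R\}.$$

This is an embedded circle. Extend its tangent field $\partial/\partial\theta$ to a smooth field $G$. Then $Z$ is invariant for (3.6), and can be traversed in either direction at any speed.

Put $V(0)=0$ and, for $x\ne0$ with $\theta=\arg x$,

$$V(x)=\min\Big\{a_2(|x|),\ \max\Big\{a_1(|x|),\ \frac{\bar v(\theta)}{r(\theta)}|x|\Big\}\Big\}.$$

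Define $W$ in the same way from $b_1,b_2,\bar w,s$. These functions are continuous, satisfy (1.2), increase strictly along rays, and equal $\bar v,\bar w$ on $Z$. All nonzero states off $Z$ are therefore plain.

The points of pieces 2 and 5, except their final points, are plain by forward motion. If $\varepsilon_1>0$, the points of piece 1, except its initial point, are plain by backward motion. The same holds for piece 4 if $\varepsilon_2>0$. Two groups of points remain.

*Piece 6, together with piece 1 if $\varepsilon_1=0$.* Here $V=v$. On pieces 1 and 2, membership in $\Omega_1$ is equivalent to $W<\gamma^+(V)$, and membership in $\Omega_2$ is equivalent to $W>\Gamma^+(V)$. By (3.7c), (3.8) and (1.4), the points of this group lie outside $\Omega_2$. They therefore lie in $\Omega_1$, and only H1 is required. Move forward until $V=v-\varepsilon$ on piece 2. By (3.7a,b), this is a 1-arc.

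*Piece 3, together with piece 4 if $\varepsilon_2=0$.* Here $W=w$. On pieces 4 and 5, membership in $\Omega_1$ is equivalent to $W<\gamma^-(V)$, and membership in $\Omega_2$ is equivalent to $W>\Gamma^-(V)$. By (3.7c), (3.8) and (1.4), these points lie outside $\Omega_1$, and only H2 is required. Move forward until $W=w-\varepsilon$ on piece 5. By (3.7a,b), this is a 2-arc. ∎

**Remark 2.** (i) The proof in [14] uses a function $\max\{\lambda(V),W\}$, as in [7]. The third lines of [14, (4.16), (4.17)] require an arc to stay on its initial side of $W=\lambda(V)$. Hypotheses H1 and H2 only confine it to the larger regions $\Omega_i$, and an arc of short duration may be long when controls are unbounded.

(ii) The criterion of [14] is valid if the 1-arcs and 2-arcs can be chosen with arbitrarily small diameter. Indeed, Lemma 1(c) then gives $W(\xi_1)\ge w$ and $V(\xi_2)\ge v$. Hence $\gamma^-(v)\le w\le\Gamma^+(v)$, contrary to H3a, so P1′ and P2 hold. This covers controls that remain bounded as the duration tends to zero, an assumption made in a different setting in [16].

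(iii) For bounded $\gamma_1$, Proposition 3(ii) of [14] assumes $\Gamma^+(\infty)<\gamma^-(\infty)$. It also assumes that $W$ can be lowered by more than $q(W)$ whenever $W\ge\Gamma^+(\infty)$, in arbitrarily short time and subject to (1.3b). Here $q$ is locally bounded away from zero on $(0,\infty)$. This second assumption forces the infimum of $W$ on every reachable set below $\Gamma^+(\infty)$. Either SG or H3a gives $\Gamma^+(\infty)\le\gamma^-(\infty)$, so P1′ implies P1. In both corrected criteria, the strict inequality at infinity is therefore unnecessary.

**Example 1.** Fix any $\gamma>1$ and $\beta>1$. Choose an even positive integer $k$ with $\gamma^k>3/2$ and $\beta^{2k}>16/7$. On $\mathbb R\times\mathbb R$ consider

$$\dot\xi=\xi+uG(\xi),\qquad G=(-H_y,H_x),\qquad H=x^{2k}-\tfrac32x^ky^k+y^{2k}. \tag{3.9}$$

The polynomial $H$ is positive definite, and $\dot H=2kH$ for every control. Thus every nonzero trajectory tends to infinity. Nevertheless H1, H2, H3a and H3b hold with

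$$V=|x|,\quad W=|y|,\quad a_i=b_i=\mathrm{id},\quad \gamma_1(s)=\gamma s,\quad \Gamma_2(s)=s/\gamma,\quad \beta_i(s)=\beta s.$$

Hypothesis H3a is clear. For the others, first omit the drift. Each nonzero level curve of $H$ can then be traversed in either direction in arbitrarily short time. With $z=|y/x|^k$ and $P(z)=1-\frac32z+z^2$, we have

$$x^{2k}=H/P(z),\qquad y^{2k}=H/P(1/z).$$

Note that $\min P=P(3/4)=7/16$, $P(0)=P(3/2)=1$ and $P(1/2)=P(1)$.

For H1, increase $z$ from $z_0<\gamma^k$ to a value in $(\max\{z_0,3/2\},\gamma^k)$. The arc stays in $\Omega_1$ and ends with smaller $|x|$. Along it, $|x|$ grows by a factor at most $(16/7)^{1/(2k)}<\beta$. Hypothesis H2 follows by symmetry.

For H3b, symmetry allows us to assume $0<z_0\le1$. Decrease $z$ to a positive value below $\min\{z_0,1/2\}$. Then $|y|$ decreases throughout, and $|x|$ ends smaller with the same overshoot bound.

Finally, the substitution $\xi=e^t\zeta$ turns (3.9) into $\dot\zeta=ue^{(2k-2)t}G(\zeta)$. Restoring the drift thus multiplies the arcs above by $e^t$. The regions are cones and our inequalities are strict, so all requirements persist for short durations.

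This disproves [14, Proposition 3(i)]. For $\gamma=2$ and $\beta=5/4$ one may use the cubic system

$$\dot x=x+u(3x^2y-4y^3),\qquad \dot y=y+u(4x^3-3xy^2).$$

Part (ii) of that proposition fails too. With $k=2$ and $\beta=5/4$, take

$$\dot\xi=u_1G(\xi)+u_2(H(\xi)-1)\xi,\qquad \gamma_1=2\phi,\quad \Gamma_2=\phi/2,$$

where $\phi\in K$ is bounded and equals the identity on $[0,8]$. The curve $H=1$ is invariant and lies in $\{|x|,|y|<2\}$. The preceding arcs apply on it, and all other nonzero states are plain. If $|y|\ge\Gamma_2(\infty)>4$, the input $u_2$ halves the state monotonically in any prescribed time. The assumptions recalled in Remark 2(iii) therefore hold with $q\equiv1$.

**Example 2.** Requiring $F$ to be globally Lipschitz does not restore the criterion. In $\mathbb R^2\times\mathbb R^2$ let $Z$ be the line

$$x(s)=(1-s,1/4),\qquad y(s)=x(-s),\qquad s\in\mathbb R.$$

Use (3.6) with $G=(-1,0,1,0)$ and $h=\min\{1,\operatorname{dist}(\xi,Z)\}/(1+|\xi|)$. This system is globally Lipschitz in $(\xi,u)$, and $Z$ is invariant.

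Let $\bar v(s)$ equal $|x(s)|$ for $s\le-1$, equal $3|x(s)|$ for $s\ge0$, and be affine in between. Then $1\le\bar v(s)/|x(s)|\le3$. The formula $V(x(s))=\bar v(s)$ extends by positive homogeneity, continuity and reflection to a function on $\mathbb R^2$ with $|x|\le V\le3|x|$. Take $W=V$ and

$$a_1=b_1=\mathrm{id},\quad a_2=b_2=3\,\mathrm{id},\quad \gamma_1=4\,\mathrm{id},\quad \Gamma_2=\tfrac14\mathrm{id},\quad \beta_i=2\,\mathrm{id}.$$

These data satisfy H3a. Along $Z$, the functions $V$ and $W$ have the same intervals of strict increase and decrease, with local minima only at $s=\pm1$. All other nonzero states are plain. The point $s=-1$ is outside $\Omega_2$, and moving from it to $s=1/2$ gives a 1-arc. Indeed, $V$ goes from $\sqrt{65}/4$ to $3\sqrt5/4$ with maximum $3\sqrt{17}/4$, while $|y|/|x|\le\sqrt{37/5}<4$. The point $s=1$ is symmetric.

## 4. SDF-WGAS with an Uncontrolled Subsystem or a Fixed Sampling Bound

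Suppose first that $f$ does not depend on $u$, and consider the following hypothesis.

**H1′.** $V$ is strictly decreasing along every arc contained in $\Omega_1$.

It holds, for instance, if $V$ is $C^1$ away from zero and $DV\,f<0$ on $\Omega_1$. Remark 4(ii) of [14] asserts in particular that H1′, H2 and H3a suffice when $\gamma_1\in K_\infty$, without H3b. In fact the overshoot must be included in the loop gain. The mechanism is related to the peaking phenomenon [12].

**Proposition 3.** (i) Assume H1′, H2, $\gamma_1\in K_\infty$ and

$$\beta_2(\Gamma^+(s))<\gamma^-(s)\qquad\forall s>0. \tag{4.1}$$

Then the system is SDF-WGAS with any constant sampling period.

(ii) Let $V=|x|$, $W=|y|$, $a_i=b_i=\mathrm{id}$, $\gamma_1(s)=\gamma s$, $\Gamma_2(s)=\Gamma s$ and $\beta_2(s)=\beta s$. Suppose H3a holds but (4.1) fails, that is, $\Gamma<\gamma\le\beta\Gamma$. Then there is a three-dimensional linear system, with $f$ independent of $u$, that satisfies H1′ and H2 and is not SDF-WGAS.

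**Proof:** (i) Put

$$\lambda=\tfrac12(\Gamma^++\beta_2^{-1}\circ\gamma^-),\qquad \Psi=\max\{\lambda(V),W\}.$$

We show that from any state with $\Psi=c>0$ there is an arc along which $\Psi\le\beta_2(c)$, ending with $\Psi<c$.

If $W<c$, then $W<\lambda(V)<\gamma^-(V)$. By H1′, a short arc with $u=0$ suffices.

If $W=c$, the state lies in $\Omega_2$. Follow a 2-arc and put $v=\lambda^{-1}(c)$. Along it $W\le\beta_2(c)<\gamma^-(v)$, so $V$ is strictly decreasing near every time at which $V\ge v$. Since initially $V\le v$, we have $V<v$ at all positive times. This arc has the required properties.

Now minimize $\Psi$ on $S_R(\xi_0)$, where $R=\infty$ or $\xi_0$ is sufficiently near zero. An arc as above from a nonzero minimizer would lie in $B_R$ and contradict (2.1). Hence P1 and P2 hold, and Proposition 1 applies.

(ii) Let $\kappa=\sqrt{\beta^2-1}>0$ and consider

$$\dot x=-\gamma x+\frac{y_1+\kappa y_2}{\beta},\qquad \dot y_1=\gamma x-\frac{y_1+\kappa y_2}{\beta},\qquad \dot y_2=u. \tag{4.2}$$

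The quantity $x+y_1$ is constant, so (4.2) is not SDF-WGAS. Since $|y_1+\kappa y_2|\le\beta|y|$, H1′ holds.

If $y_2\ne0$, a suitable constant control makes $|y|$ decrease initially, which gives H2. If $y_2=0$, linearity lets us assume $y=(1,0)$ and $\Gamma|x_0|<1$. Then $\gamma|x_0|<\beta$. Choose a smooth $\phi:[0,1]\to[0,\kappa)$, vanishing at both ends, whose mean $\bar\phi$ is so close to $\kappa$ that

$$d:=\frac{1+\kappa\bar\phi}{\beta}-\gamma x_0>0.$$

Apply the control that produces $y_2(t)=\phi(t/\tau)$. Uniformly on $[0,\tau]$ we have $x=x_0+O(\tau)$ and $y_1=1+O(\tau)$. Moreover,

$$y(\tau)=(1-d\tau+O(\tau^2),\,0).$$

For small $\tau$ it follows that $\Gamma|x|<|y|\le\beta$ throughout, and $|y(\tau)|<1$. This proves H2. ∎

We finally consider bounded velocities, for which Remark 2(ii) applies. In this setting the requirement of arbitrarily short durations can be replaced by a single bound $\sigma$. Write $\|\xi\|=\max\{|x|,|y|\}$. Fix $L>0$ and $\rho\in(0,1)$, and assume

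$$\|F(\xi,u)\|\le L\|\xi\|\qquad\forall\xi,u, \tag{4.3a}$$

$$V=|x|,\quad W=|y|,\quad a_i=b_i=\mathrm{id},\quad \gamma_1(s)=s/\rho,\quad \Gamma_2(s)=\rho s. \tag{4.3b}$$

Let $\mathbf H_\sigma$ denote H1, H2 and H3b with "arbitrarily short duration" replaced by "duration at most $\sigma$". Put

$$\sigma^*=\frac2L\ln\frac{3-\rho}{2}.$$

**Proposition 4.** (i) If $\sigma\le\sigma^*$, then (4.3) and $\mathrm H_\sigma$ imply SDF-WGAS, whatever $\beta_1,\beta_2$ may be.

(ii) For every $\sigma>\sigma^*$ there is a planar single-input system that satisfies (4.3) and $\mathrm H_\sigma$ with $\beta_i=2\,\mathrm{id}$, and is not SDF-WGAS.

**Proof:** (i) Suppose the conclusion fails, and apply Proposition 1 and Lemma 1. Assume $w\ge v$. In the other case, use $\xi_2$ and exchange $x$ and $y$ below.

A 1-arc of duration at most $\sigma$ starts at $\xi_1$, where $V=v$ and $W\le\rho v$. Let $t_*<\sigma$ be the infimum of the times at which $V<v$. By Lemma 1(c) and continuity, at $t_*$ we have $V=v$ and $W=\omega v$ with $\omega\ge1$.

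The function $p(t)=\|\xi(t)\|/v$ satisfies $|\dot p|\le Lp$ almost everywhere, with $p(0)=1$ and $p(t_*)=\omega$. In particular $\omega\le e^{Lt_*}$, and

$$\omega-\rho\le L\int_0^{t_*}\min\{e^{Lt},\omega e^{L(t_*-t)}\}\,dt=2\sqrt{\omega e^{Lt_*}}-1-\omega.$$

Therefore

$$e^{Lt_*/2}\ge\sqrt\omega+\frac{1-\rho}{2\sqrt\omega}\ge\frac{3-\rho}{2}.$$

This gives $t_*\ge\sigma^*$, a contradiction.

(ii) Choose $L'<L$ with $L'\sigma>L\sigma^*$. For small $\varepsilon>0$ put $c=\rho-\varepsilon$ and $A=(3-c)/2+\varepsilon$. Join successively the points

$$(1+c,0),\ (1,c),\ (A,A+c-1),\ (A+c-1,A),\ (c,1),\ (0,1+c),$$

and reflect in both axes. The edges of the resulting simple polygon have slopes $\pm1$. The third edge lies on $x+y=2+2\varepsilon$.

Parametrize the polygon at unit $\|\cdot\|$-speed. Convolve the parametrization with an even smooth probability density that is positive exactly on $(-\varepsilon/4,\varepsilon/4)$. This rounds the corners and gives a smooth symmetric Jordan curve $Z$. Its speed is still one, since adjacent edges share one component of their velocity.

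Extend its tangent to a Lipschitz field $X$ with $\|X\|\le1$, and consider

$$\dot\xi=L'(\sin u)\|\xi\|X(\xi)-(L-L')\min\{1,\operatorname{dist}(\xi,Z)\}\,\xi.$$

Condition (4.3a) holds, $Z$ is invariant, and all nonzero states off $Z$ are plain. By symmetry it remains to construct 1-arcs and joint arcs on $Z$ in the first quadrant.

Let $J$ be the part of $Z$ from the beginning of the rounded corner at $(1,c)$ to $(1-\varepsilon,1+3\varepsilon)$. For small $\varepsilon$ it lies in $\Omega_1$, and it can be traversed in either direction in time

$$\frac{2\ln A+O(\varepsilon)}{L'}=\frac{L\sigma^*}{L'}+O(\varepsilon)<\sigma.$$

On $J$, apart from its final point, $1-\varepsilon<x\le A<2(1-\varepsilon)$. Moving to that final point therefore gives a 1-arc. At all other points of $Z\cap\Omega_1$ in the quadrant, a short counterclockwise motion decreases $x$.

For joint arcs we may assume $\rho x<y\le x$. Such a point of $Z$ lies on $J$ and has $x\ge1+\varepsilon$ and $y>c+\varepsilon$. Move backward to $(1+\varepsilon/2,c+\varepsilon/2)$. Then $y$ decreases throughout, while $x$ stays below $2$ and ends smaller. This is a joint arc of duration less than $\sigma$. ∎
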